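# Optimal Rates for Making the Gradient Small under Heavy-Tailed Noise and Hölder Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of stochastic gradients needed to reach $\|\nabla f\|\le\varepsilon$ has been known only up to logarithmic factors, even for smooth convex $f$ and noise of finite variance $\sigma^2$. Foster et al. (2019) placed the cost of the noise between $\sigma^2\varepsilon^{-2}\log(1/\varepsilon)$ and $\sigma^2\varepsilon^{-2}\log^3(1/\varepsilon)$. We show that neither bound is tight: the answer is $\sigma^2\varepsilon^{-2}\log^2(1/\varepsilon)$.

More generally, consider convex objectives with an $(L,s)$-Hölder gradient and a minimizer within distance $R$, under noise with a bounded $\alpha$-th moment. For every $s\in(0,1]$ and $\alpha\in(1,2]$, we prove that the dimension-free minimax complexity is

$$
\Theta\Big(\kappa^{\frac{2}{1+3s}}+(\sigma/\varepsilon)^{\frac{\alpha}{\alpha-1}}(\log\kappa)^{\frac{3\alpha-2}{2\alpha-2}}\Big),\qquad \kappa=LR^s/\varepsilon .
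$$

First, we attain this bound with an inexact proximal method, which also has a high-probability guarantee. Second, we prove the lower bound for all randomized algorithms, using a new convex construction. Third, for Lipschitz gradients, we determine the cost of the noise at every degree of nonconvexity.

## 1 Introduction

A learning algorithm usually sees its risk $f$ only through noisy gradients computed from samples. A common goal is a point with $\|\nabla f\|\le\varepsilon$. This criterion can be checked from fresh samples, and it remains meaningful without convexity. For smooth objectives and finite variance, SGD meets it after $O(\varepsilon^{-4})$ steps [12], which is optimal over the nonconvex class [2].

Both hypotheses are restrictive. Gradient noise can be heavy-tailed [25], and many losses have only a Hölder continuous gradient. Zaman and Mukherjee [24] analyze SGD and two clipping methods under both relaxations. They ask for lower bounds and for high-probability guarantees.

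Their motivating losses, the powers of the hinge loss and of the absolute residual, are convex. So is the objective in their experiments. For convex objectives, the optimal rate has to our knowledge remained undetermined even in the classical setting. Following a question of Nesterov [20], Allen-Zhu [1] reduced the noise term to $\sigma^2\varepsilon^{-2}\log^3\kappa$. Foster et al. [11] proved a lower bound of $\sigma^2\varepsilon^{-2}\log\kappa$ by a reduction from noisy binary search. By comparison, estimating the gradient at one given point costs $\sigma^2\varepsilon^{-2}$.

*How much harder is it to find a small gradient than to estimate one? How does the answer depend on the tail index, the Hölder exponent and the amount of nonconvexity?*

We answer these questions up to constant factors for convex objectives with arbitrary $(s,\alpha)$. For $s=1$ we also find the noise term for weakly convex objectives. Nonconvex objectives with $s<1$ are not treated here.

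**Organization.** Section 2 summarizes the results and Section 3 fixes the model. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats bounded nonconvexity, and Section 7 concludes. Appendix A reviews earlier work and credits the techniques we borrow. Appendices B and C prove the auxiliary lemmas.

## 2 Summary of Main Results

Throughout, we write

$$
q=\frac{\alpha}{\alpha-1},\qquad \nu=\frac{2}{1+3s},\qquad \kappa=\frac{LR^s}{\varepsilon},\qquad S=\frac{\sigma}{\varepsilon}.
$$

**Theorem 2.1 (Informal statement of Theorems 4.1 and 5.1: convex objectives).** For all sufficiently large $\kappa$ and all $\sigma\ge0$, the minimax number of stochastic gradients needed to find an $\varepsilon$-stationary point is

$$
\Theta\big(\kappa^\nu+S^q(\log\kappa)^{1+q/2}\big).
$$

The constants depend only on $s$ and $\alpha$.

Thus, for fixed $L,R,\sigma>0$, the smallest gradient norm attainable with $T$ queries has order

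$$
\sigma\,T^{-\frac{\alpha-1}{\alpha}}(\log T)^{\frac32-\frac1\alpha}\qquad(T\to\infty).
$$

With finite variance, this is $\sigma\log T/\sqrt T$.

**Theorem 2.2 (Informal statement of Theorem 6.1: bounded nonconvexity).** For $L$-smooth, $\rho$-weakly convex objectives with initial gap $\Delta$, the noise term of the minimax complexity is

$$
\Theta\Big(S^q\Big[\frac{\rho\Delta}{\varepsilon^2}+\log^{1+q/2}\frac{L\Delta}{\varepsilon^2}\Big]\Big).
$$

### 2.1 Comparison with Existing Results

**Regime 1: convex, $s=1$, $\alpha=2$.** We improve both sides of the gap in [11]. Our lower bound holds even if the algorithm also sees exact function values.

**Regime 2: convex, $s<1$ or $\alpha<2$.** We know of no earlier sharp result. The guarantees of [24] cover a larger class. Their exponents tend to zero with $s$ and change at $\alpha=1+s$. On the convex class, neither the optimal power of $T$ nor the power of $\log T$ depends on $s$.

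**Regime 3: weakly convex, $s=1$.** For $\alpha=2$, the noise term was known up to logarithms [1, 2]. We determine it up to constants for every $\alpha$.

| Convex regime | Earlier upper bound | Earlier lower bound | This work |
|---|---|---|---|
| $s=1,\ \alpha=2$ | $S^2\log^3\kappa$ [1, 11] | $S^2\log\kappa$ [11] | $\Theta(S^2\log^2\kappa)$ |
| General $(s,\alpha)$ | Polynomially larger [24] | $S^q$ (mean estimation) | $\Theta(S^q\log^{1+q/2}\kappa)$ |

*Table 1: The noise term in the query complexity.*

## 3 Mathematical Preliminaries

**Assumption 1 (Hölder gradient).** The function $f:\mathbb R^d\to\mathbb R$ is differentiable, and $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^s$ for all $x,y$.

Integration along a segment gives

$$
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+L\|y-x\|^{1+s}.\tag{1}
$$

**Assumption 2 (Heavy-tailed oracle).** A query at $x$ returns $\nabla f(x)+\xi$. The noise is drawn afresh from a law that may depend on $x$, with $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^\alpha\le\sigma^\alpha$.

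**Assumption 3 (Convexity).** The function $f$ is convex and has a minimizer $x^\star$ with $\|x^\star\|\le R$.

**Definition 1 (Minimax complexity).** This is the least $N$ such that, in every dimension, some randomized algorithm makes at most $N$ queries and returns $\hat x$ with $\Pr(\|\nabla f(\hat x)\|\le\varepsilon)\ge3/4$ on every admissible instance. The algorithm knows the parameters. Its queries and output are unrestricted.

**Definition 2 (Proximal point).** For convex $f$, let $\operatorname{prox}_\lambda(x)$ be the minimizer of $f+\|\cdot-x\|^2/(2\lambda)$. This point $y$ satisfies $y=x-\lambda\nabla f(y)$.

The letters $c,C$ denote positive constants depending only on $(s,\alpha)$. They may change from line to line.

## 4 Convergence of a Proximal Method under Hölder Smoothness and Heavy-Tailed Noise

**Theorem 4.1 (Upper bound).** Let Assumptions 1–3 hold, with $\kappa\ge2$ and $0<\beta\le1/4$. Put $\ell=1$ if $\alpha<2$ and $\ell=\log\log(8\kappa)$ if $\alpha=2$. The method below returns an $\varepsilon$-stationary point with probability at least $1-\beta$. Its number of queries is at most

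$$
C\Big[\kappa^\nu\log\tfrac1\beta+S^q(\log\kappa)^{q/2}\big(\log\kappa+\ell\log\tfrac1\beta\big)\Big].
$$

**Remark (Method and explicit parameters).** Set $K=1+\lceil s^{-1}\log_2(2\kappa)\rceil$ and

$$
\lambda_k=2^{3-k}R/\varepsilon,\qquad J_k=\big\lceil\log_2\big(8\min\{k,\sqrt K\}\big)\big\rceil,\qquad \tau=16\log(1/\beta).
$$

Start from $x_0=0$. For $k=1,\dots,K$, let $x_k$ be the output of Lemma 4.4 with inputs $(x_{k-1},\lambda_k,J_k,\tau)$. Return $x_K$.

### 4.1 Auxiliary Lemmas

The first lemma is the source of the improvement. It allows each of the $K$ stages an error of order $\varepsilon/\sqrt K$, where the triangle inequality would require $\varepsilon/K$.

**Lemma 4.2 (Proximal errors add in squares).** Let $f$ be convex and differentiable, and let $y=\operatorname{prox}_\lambda(x)$. Then every $y'$ satisfies

$$
\|\nabla f(y)\|^2\le\|\nabla f(y')\|^2+\|x-y'\|^2/\lambda^2 .
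$$

**Lemma 4.3 (Optimization on a ball).** Let $f$ be convex and satisfy Assumptions 1 and 2. Let $\varphi$ be a known convex quadratic, possibly zero, and let $X$ be a ball of radius $r$. For $h=f+\varphi$, a method with $n$ queries returns $\hat x\in X$ such that

$$
\mathbb E\,h(\hat x)-\min_Xh\le 8\sigma r\,n^{-1/q}+32Lr^{1+s}n^{-1/\nu}.
$$

**Lemma 4.4 (One proximal step).** Let Assumptions 1–3 hold. Given $x$, $\lambda>0$, an integer $J\ge1$ and $\tau\ge1$, put $y=\operatorname{prox}_\lambda(x)$ and $r=\lambda\varepsilon/2$. There is a routine that always uses at most

$$
C\sum_{j=1}^J\big(J-j+1+\tau4^{-j}\big)\Big[1+(2^jS)^q+(2^jLr^s/\varepsilon)^\nu\Big]
$$

queries. If $\|x-y\|\le r$, its output $\hat y$ satisfies

$$
\mathbb E\exp\big(\tau\|\hat y-y\|^2/r^2\big)\le\exp(2\tau4^{-J}).
$$

The proofs are in Appendix B.

### 4.2 Proof of Theorem 4.1

**Accuracy.** Put $y_0=x^\star$ and $y_k=\operatorname{prox}_{\lambda_k}(x_{k-1})$. Define

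$$
r_k=\lambda_{k+1}\varepsilon=2^{2-k}R,\qquad e_k=\|x_k-y_k\|/r_k .
$$

Then $e_0\le1/4$ and $\nabla f(y_0)=0$. Iterating Lemma 4.2 gives

$$
\|\nabla f(y_k)\|^2\le\varepsilon^2\sum_{j=0}^{k-1}e_j^2 .
$$

Let $\mathcal A_k$ be the event $\sum_{j=1}^{k-1}e_j^2\le3/16$. It is determined before stage $k$. On it, $\|\nabla f(y_k)\|\le\varepsilon/2$, so $\|x_{k-1}-y_k\|\le r_k$ and Lemma 4.4 applies.

Let $Y=\sum_{k=1}^Ke_k^2\mathbf 1_{\mathcal A_k}$. Since

$$
\sum_{k=1}^K4^{-J_k}\le\frac1{64}\sum_{k=1}^K\Big(\frac1{k^2}+\frac1K\Big)\le\frac1{16},
$$

successive conditioning gives $\mathbb Ee^{\tau Y}\le e^{\tau/8}$. If $\mathcal A_{K+1}$ fails, consider the first stage at which the sum exceeds $3/16$. All indicators up to that stage equal one, so $Y>3/16$. By Markov's inequality, this has probability at most $e^{-\tau/16}=\beta$.

On $\mathcal A_{K+1}$ we have $e_K\le1/2$, and therefore

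$$
\|\nabla f(x_K)\|\le\varepsilon/2+L(2^{1-K}R)^s\le\varepsilon .
$$

**Number of queries.** We have $2^{J_k}\le16\min\{k,\sqrt K\}$ and $Lr_k^s/\varepsilon\le4\kappa2^{-ks}$. In stage $k$, the terms containing $S$ total at most

$$
CS^q\Big(2^{qJ_k}+\tau\sum_{j\le J_k}2^{(q-2)j}\Big)\le CS^q\big(K^{q/2}+\tau\ell K^{q/2-1}\big).
$$

Since $\nu\le2$, the other terms total at most $C(J_k^2+\tau)(1+k^2\kappa^\nu2^{-ks\nu})$. Their sum over $k$ is at most $C\tau(K^3+\kappa^\nu)\le C\tau\kappa^\nu$. Summing the noise terms over the $K\le C\log\kappa$ stages completes the proof. ∎

## 5 A Matching Lower Bound under Hölder Smoothness and Heavy-Tailed Noise

**Theorem 5.1 (Lower bound).** There are $c,\kappa_0>0$, depending only on $(s,\alpha)$, such that the following holds for $\kappa\ge\kappa_0$ in a sufficiently large dimension.

1. For every randomized algorithm with fewer than $cS^q(\log\kappa)^{1+q/2}$ queries, there is an instance satisfying Assumptions 1–3 on which it succeeds with probability at most $\kappa^{-c}\le1/2$. The instance has $\sup\|\nabla f\|\le C_0\varepsilon$ for an absolute constant $C_0$.
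2. For every randomized algorithm with fewer than $c\kappa^\nu$ queries, there is a noiseless instance satisfying Assumptions 1–3 on which it succeeds with probability at most $1/2$.

Both statements hold even if each query also returns $f(x)$ exactly.

Part 2 follows from a standard construction, given in Appendix C.4. Together with Theorem 4.1 at $\beta=1/4$, the two parts prove Theorem 2.1.

**Remark (Idea of part 1).** We use $K\asymp\log\kappa$ blocks of variables at geometrically decreasing scales. Each block contributes about $\varepsilon/\sqrt K$ to the gradient until its hidden direction is found. Noise can conceal such a direction for about $(S\sqrt K)^q$ queries, but it can do so for only a few blocks at once.

An algorithm could try to skip those blocks and return to them later. To prevent this, the hidden direction of each block depends on the progress made in all earlier blocks. Repairing a skipped block then destroys the work done after it. A potential function tells the oracle which blocks to conceal.

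**The hard function.** Fix smooth functions $\psi,\zeta,\chi:\mathbb R\to[0,1]$ such that:

- $\psi=0$ on $(-\infty,1/32]$ and $\psi=1$ on $[1/16,\infty)$;
- $\zeta=1$ on $(-\infty,1/4]$ and $\zeta=0$ on $[1,\infty)$;
- $\chi$ vanishes outside $(-1,1)$, and $\sum_{i\in\mathbb Z}\chi(a-i)^2=1$ for all $a$.

For $a\in\mathbb R$ and $y\in\mathbb R^m$, define

$$
\gamma(a)=\big(\chi(a-i)\big)_{i=0}^{4^K},\qquad \pi(y)=\zeta(\|y\|^2/b^2)\,y .
$$

For $a\in[0,4^K]$, the vector $\gamma(a)$ has unit norm. If $\gamma(a)$ and $\gamma(a')$ share a nonzero coordinate, then $|a-a'|<2$. The map $\pi$ is the identity for $\|y\|\le b/2$, vanishes for $\|y\|\ge b$, and satisfies $\|\pi\|\le b$. Its Jacobian $\pi'$ is symmetric.

There is a constant $A\ge1$, independent of $K,m,b$, such that

$$
|\psi'|,\ |\psi''|,\ \|\gamma'\|,\ \|\gamma''\|,\ \|\pi'\|\le A,\qquad \|\pi''\|\le A/b .
$$

Set $b=16A$. Let $H(y)=\|y\|^2/2$ for $\|y\|\le b$, and $H(y)=b\|y\|-b^2/2$ otherwise.

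Let $U_k$ be a matrix with $m$ rows and $(4^K+1)^{k-1}$ columns, and let $\Lambda$ be a large absolute constant. For $x=(x_1,\dots,x_K)\in(\mathbb R^m)^K$, put $y_k=\Lambda^kx_k/R$. Starting from $\Gamma_1=1$, define recursively

$$
\Gamma_k=\bigotimes_{j<k}\gamma(4^{k-j}t_j),\qquad a_k=\langle\pi(y_k),U_k\Gamma_k\rangle,\qquad t_k=\psi(a_k).\tag{2}
$$

Here $U_k\Gamma_k$ is the hidden direction of block $k$, and $t_k\in[0,1]$ is the progress in that block. Each $\Gamma_k$ is a unit vector. The objective is

$$
f(x)=\delta R\sum_{k=1}^K\Lambda^{-k}\big(H(y_k)-a_k\big),\qquad \delta=\frac{64\varepsilon}{\sqrt K}.
$$

Call $U=(U_k)$ *well conditioned* if $\frac12\|v\|\le\|U_kv\|\le2\|v\|$ for all $k$ and $v$.

### 5.1 Auxiliary Lemmas

**Lemma 5.2 (Properties of the hard function).** For every $U$,

$$
\nabla_{x_k}f=\delta\big(\nabla H(y_k)-h_k\big),\qquad h_k=\theta_k\,\pi'(y_k)U_k\Gamma_k,
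$$

where the scalar $\theta_k$ depends only on the vectors $U_j^\top\pi(y_j)$, $j\le K$. There are absolute constants $\Lambda,C_0$ such that, for well-conditioned $U$:

1. $f$ is convex and has a minimizer of norm at most $R$;
2. $\|h_k\|\le3A$, $\|\nabla f\|\le C_0\varepsilon$, and $\nabla f$ is $s$-Hölder with constant $C_0\varepsilon\Lambda^{Ks}/R^s$;
3. $\|\nabla f(x)\|\le\varepsilon$ implies $\sum_kt_k\ge3K/4$.

For $t\in[0,1]^K$, put $w_0=1$ and define

$$
w_k=\prod_{j\le k}2^{2t_j-1},\qquad W_k=\sum_{j=k}^Kw_j,\qquad Z(t)=W_1 .
$$

Call $k$ *critical* for $t$ if $W_k<32w_k$. List the critical indices as $k_0<k_1<\cdots$.

**Lemma 5.3 (Only critical blocks raise the potential).** Let $t,t'\in[0,1]^K$. Suppose that $|t'_j-t_j|\le2\cdot4^{j-k}$ for $j<k$, and that $t'_j=0$ for $j>k$. If $k$ is not critical for $t$, then $Z(t')\le Z(t)$. If $k=k_i$, then

$$
Z(t')\le\big(1+32(31/32)^i\big)Z(t).
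$$

**The oracle.** Fix $p>0$. At a query with progress vector $t$, set

$$
p_{k_i}=\min\{1,\ p(64/63)^i\},
$$

and set $p_k=1$ for noncritical $k$. Draw independent $B_k\sim\operatorname{Bernoulli}(p_k)$ and return the vector with blocks

$$
g_k=\delta\Big(\nabla H(y_k)-\frac{B_k}{p_k}h_k\Big).\tag{3}
$$

A column of $U_k$ is *active* at a point if the corresponding coordinate of $\Gamma_k$ is nonzero there. A query *exposes* the column if it is active and $B_k=1$. We count the output of an $N$-query algorithm as query $N+1$.

**Lemma 5.4 (Progress requires exposure).** Let all entries of $U$ be independent $\mathcal N(0,1/m)$ variables, and fix $K,N$. As $m\to\infty$, the following has probability $1-o(1)$, uniformly over $N$-query algorithms. Whenever $t_k>0$ at a query, some column of $U_k$ active at that query was exposed by an earlier query.

The proofs are in Appendix C.

### 5.2 Proof of Theorem 5.1, Part 1

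**Admissibility.** We may assume $\sigma>0$. Take

$$
K=\Big\lfloor\frac{\log(\kappa/C_0)}{s\log\Lambda}\Big\rfloor .
$$

For well-conditioned $U$, Lemma 5.2 gives Assumptions 1 and 3 and the gradient bound.

The oracle (3) is unbiased. The moment $\mathbb E|B_k/p_k-1|^\alpha$ is at most $2p_k^{1-\alpha}$, and it vanishes if $p_k=1$. Since the blocks are orthogonal and $\alpha\le2$,

$$
\mathbb E\|\xi\|^\alpha\le\sum_k\mathbb E\|\xi_k\|^\alpha\le2(3A\delta)^\alpha p^{1-\alpha}\sum_{i\ge0}(63/64)^{i(\alpha-1)}.
$$

Thus Assumption 2 holds with $p=C(S\sqrt K)^{-q}$.

**Growth of the potential.** Draw $U$ as in Lemma 5.4, and let $t^{(n)}$ be the progress vector of query $n$. Define $\Phi_0=1$ and

$$
\Phi_n=\Phi_{n-1}\Big(1+32\sum_i(31/32)^iB_{k_i}\Big),
$$

using the critical indices and Bernoulli variables of query $n$. Given $U$ and the past, the last factor has expectation at most

$$
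1+32p\sum_{i\ge0}(62/63)^i=1+2016p .
$$

Hence $\mathbb E\Phi_N\le e^{2016pN}$.

On the event of Lemma 5.4, we claim that

$$
Z(t^{(n)})\le\Phi_{n-1}\qquad(1\le n\le N+1).\tag{4}
$$

We use induction on $n$. If $t^{(n)}=0$, then $Z(t^{(n)})\le1\le\Phi_{n-1}$.

Otherwise, let $k$ be the last index with $t^{(n)}_k>0$. Some column of $U_k$ is active at query $n$ and was exposed by a query $n'<n$. The two tensors $\Gamma_k$ share a nonzero coordinate, so

$$
|t^{(n)}_j-t^{(n')}_j|\le2\cdot4^{j-k}\qquad(j<k).
$$

Also, $B_k=1$ at query $n'$. Lemma 5.3 and the induction hypothesis now give

$$
Z(t^{(n)})\le Z(t^{(n')})\,\frac{\Phi_{n'}}{\Phi_{n'-1}}\le\Phi_{n'}\le\Phi_{n-1}.
$$

This proves (4).

**Conclusion.** Suppose $U$ is well conditioned and the output is $\varepsilon$-stationary. Lemma 5.2(3) gives $Z(t^{(N+1)})\ge w_K\ge2^{K/2}$. On the other hand, for $N\le K/(12000p)$, Markov's inequality gives

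$$
\Pr(\Phi_N\ge2^{K/2})\le2^{-K/4}.
$$

By the law of large numbers, $U_k^\top U_k\to I$ in probability as $m\to\infty$. So $U$ is well conditioned with probability $1-o(1)$.

For large $m$, averaging therefore yields a well-conditioned $U$ on which the algorithm succeeds with probability at most $2\cdot2^{-K/4}\le\kappa^{-c}$. Finally, $K/p\asymp S^q(\log\kappa)^{1+q/2}$. ∎

## 6 Convergence under Bounded Nonconvexity and Heavy-Tailed Noise

**Theorem 6.1.** Let Assumptions 1 and 2 hold with $s=1$. In place of Assumption 3, suppose that $f(0)-\inf f\le\Delta$ and that $f+\frac\rho2\|\cdot\|^2$ is convex, where $0\le\rho\le L$. Put

$$
\bar\kappa=\frac{L\Delta}{\varepsilon^2},\qquad M=\max\Big\{1,\frac{\rho\Delta}{\varepsilon^2}\Big\},\qquad V=S^q\big(M+\log^{1+q/2}\bar\kappa\big).
$$

For sufficiently large $\bar\kappa$, the minimax complexity lies between $cV$ and $C(V+\sqrt{M\bar\kappa})$. In particular, it is $\Theta(V)$ whenever $S^q\ge\sqrt{\bar\kappa}$.

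The last condition holds for all small $\varepsilon$ when $L,\Delta,\sigma>0$ are fixed.

*Proof.* **Upper bound.** Put $\bar\rho=M\varepsilon^2/\Delta$ and $r=\varepsilon/(4\bar\rho)$. The function $h_x=f+\bar\rho\|\cdot-x\|^2$ is $\bar\rho$-strongly convex and $3L$-smooth.

Starting from $x_0=0$, obtain $x_{t+1}$ by applying Lemma 4.3 to $h_{x_t}$ on the ball $B(x_t,r)$, with $\varphi=0$. An expected error of $\bar\rho r^2/32$ costs $C(S^q+\sqrt{L/\bar\rho})$ queries. If $y_t$ minimizes $h_{x_t}$ on that ball, then

$$
\mathbb E[f(x_{t+1})\mid x_t]\le f(x_t)-\frac{\bar\rho}2\|y_t-x_t\|^2+\frac{\bar\rho r^2}{32}.
$$

Run $\lceil512M\rceil$ steps and choose one step $t$ uniformly. Telescoping gives $\mathbb E\|y_t-x_t\|^2\le r^2/8$. With probability at least $7/8$, the point $y_t$ is interior to the ball, and hence is the global minimizer of $h_{x_t}$.

Now apply Theorem 4.1 to $h_{x_t}$, starting at $x_t$, with radius $r$, accuracy $\varepsilon/6$ and $\beta=1/8$. On success, its output $z$ has $\|z-y_t\|\le\varepsilon/(6\bar\rho)$. Therefore

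$$
\|\nabla f(z)\|\le\frac\varepsilon6+2\bar\rho\Big(\frac{\varepsilon}{6\bar\rho}+r\Big)=\varepsilon .
$$

Since $L/\bar\rho=\bar\kappa/M$, the total cost is as stated.

**Lower bound.** Take $R=\Delta/(C_0\varepsilon)$ in Theorem 5.1(1). The instance has gap at most $\Delta$, which gives the logarithmic term. This term dominates when $M$ is bounded by a constant.

For larger $M$ we use a known result. If $\varepsilon\le c\sqrt{\rho\Delta}$, every randomized algorithm with fewer than $c\rho\Delta\varepsilon^{-2}S^q$ queries fails with probability at least $1/2$ on some instance with a $\rho$-Lipschitz gradient and gap at most $\Delta$. For $\alpha=2$ this is the bounded-variance lower bound of [2], whose proof gives this probability. The same construction with a recalibrated Bernoulli parameter gives $\alpha<2$ [25, 18]. These instances belong to our class. ∎

## 7 Conclusion and Future Directions

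For convex objectives, finding a small gradient costs a factor $(\log\kappa)^{1+q/2}$ more in the noise term than estimating one gradient. There are about $\log\kappa$ scales, and each must be resolved to accuracy $\varepsilon/\sqrt{\log\kappa}$. For $\alpha<2$, when the noise term dominates the bound of Theorem 4.1, a constant-factor increase in the budget raises the success probability from $\kappa^{-c}$ to $1-1/\kappa$.

Our hard instances use rare large noise and a very high dimension. We do not know whether the same bound holds for bounded noise, or how small the dimension can be. The lower bound also does not cover the global model of [11], in which each sample reveals an entire loss function.

## References

1. Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. NeurIPS, 2018.
2. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
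3. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
4. L. Chen, L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *JMLR*, 2024.
5. A. Cutkosky, H. Mehta. High-probability bounds for non-convex stochastic optimization with heavy tails. NeurIPS, 2021.
6. D. Davis, D. Drusvyatskiy. Complexity of finding near-stationary points of convex functions stochastically. Preprint, 2018.
7. D. Davis, D. Drusvyatskiy, L. Xiao, J. Zhang. From low probability to high confidence in stochastic convex optimization. *JMLR*, 2021.
8. O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 2014.
9. J. Diakonikolas, C. Guzmán. Lower bounds for parallel and randomized convex optimization. *JMLR*, 2020.
10. I. Fatkhullin, F. Hübler, G. Lan. Can SGD handle heavy-tailed noise? arXiv:2508.04860.
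11. D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. COLT, 2019.
12. S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.
13. O. Güler. On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim.*, 1991.
14. C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
15. C. He, Z. Lu. Accelerated stochastic first-order method for convex optimization under heavy-tailed noise. Preprint, 2025.
16. G. Lan. An optimal method for stochastic composite optimization. *Math. Program.*, 2012.
17. G. Lan, Y. Ouyang, Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. Preprint, 2023.
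18. Z. Liu, Z. Zhou. Nonconvex stochastic optimization under heavy-tailed noises: optimal convergence without gradient clipping. ICLR, 2025.
19. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
20. Y. Nesterov. How to make the gradients small. *Optima* 88, 2012.
21. R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.*, 1976.
22. Z. Liu. Online convex optimization with heavy tails: old algorithms, new regrets, and applications. Preprint, 2025.
23. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
24. M. U. Zaman, A. Mukherjee. Convergence of stochastic gradient methods under heavy-tailed noise and Hölder smoothness. arXiv, September 2026.
25. J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar, S. Sra. Why are adaptive methods good for attention models? NeurIPS, 2020.

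## Appendix A Literature Review

### A.1 Review of Guarantees for Small Gradients

Recursive regularization [1] solves a sequence of problems with geometrically increasing strong convexity. It was accelerated in [11], and extended to nonsmooth objectives in [6] and to saddle problems in [4]. Its noiseless form attains the optimal rate without a logarithmic loss [17]. We claim no novelty for the term $\kappa^\nu$.

Our method uses the same geometric schedule within the inexact proximal point method [21], as [7] does for function values. The case $x=y'$ of Lemma 4.2 is the classical fact that exact proximal steps do not increase the gradient norm [13]. The majority selection in Lemma 4.4 comes from [19] and is also used in [7].

### A.2 Review of Guarantees and Lower Bounds under Heavy-Tailed Noise

Clipping and normalization attain the optimal exponent for smooth nonconvex objectives [25, 5, 18]. Unmodified SGD is studied in [10], including for Hölder smooth objectives. Lemma 4.3 is not new in substance. It combines accelerated stochastic approximation [16], its Hölder analysis [8], and the observation that a bounded domain controls heavy tails [22, 15].

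Our lower bound borrows random embeddings from [23, 3], a bounded reparametrization from [3], and Bernoulli masking from [2]. Those works use chains, in which directions must be discovered in order. The new ingredients here are the history-dependent directions (2), which preserve convexity, and the potential that selects the masked blocks. Appendix C.4 follows the smoothing constructions of [14, 9].

## Appendix B Proofs of Lemmas Needed for Theorem 4.1

### B.1 Proof of Lemma 4.2

Write $g=\nabla f(y)$, $g'=\nabla f(y')$ and $v=(x-y')/\lambda$. Then $y-y'=\lambda(v-g)$, so monotonicity of the gradient gives $\langle g-g',v-g\rangle\ge0$. Hence

$$
\begin{aligned}
\|g\|^2-\|g'\|^2&=2\langle g-g',g\rangle-\|g-g'\|^2\\
&\le2\langle g-g',v\rangle-\|g-g'\|^2\le\|v\|^2.\qquad∎
\end{aligned}
$$

### B.2 Proof of Lemma 4.3

Let $x_0=z_0$ be the center of $X$, and put $A_t=t(t+1)/2$. At step $t$, query $y_t=(A_{t-1}x_{t-1}+tz_{t-1})/A_t$ and receive $g_t=\nabla f(y_t)+\xi_t$. Then set

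$$
z_t=\arg\min_{z\in X}\Big\{t\langle g_t,z\rangle+t\varphi(z)+\frac{\|z-z_{t-1}\|^2}{2\eta}\Big\},\qquad x_t=\frac{A_{t-1}x_{t-1}+tz_t}{A_t}.
$$

Let $u$ minimize $h$ on $X$. Write $d_t=\|z_t-z_{t-1}\|$ and $G_t=A_t(h(x_t)-h(u))$. We have $\|x_t-y_t\|=td_t/A_t$ and $A_t(t/A_t)^{1+s}\le2n^{1-s}$. Thus (1) and convexity give

$$
G_t\le G_{t-1}+t\big[\langle\nabla f(y_t),z_t-u\rangle+\varphi(z_t)-\varphi(u)\big]+2Ln^{1-s}d_t^{1+s}.
$$

By the optimality of $z_t$, the middle term is at most

$$
\frac{\|z_{t-1}-u\|^2-\|z_t-u\|^2-d_t^2}{2\eta}+t\langle\xi_t,u-z_{t-1}\rangle+n\|\xi_t\|d_t .
$$

The inner product has mean zero. Define $\omega$ by $\mathbb E\sum_td_t^2=4r^2\omega$. Since $d_t\le2r$ and $q\ge2$, Hölder's inequality gives

$$
\mathbb E\sum_t\|\xi_t\|d_t\le2r\sigma n^{1/\alpha}\omega^{1/q},\qquad
\mathbb E\sum_td_t^{1+s}\le(2r)^{1+s}n^{\frac{1-s}2}\omega^{\frac{1+s}2}.
$$

Both powers of $\omega$ are at most $1+\omega$. Set

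$$
Q=2r\sigma n^{1+1/\alpha}+8Lr^{1+s}n^{3(1-s)/2},\qquad \eta=2r^2/Q .
$$

Summing over $t$ yields $\mathbb EG_n\le Q(1-\omega)+Q(1+\omega)=2Q$. Divide by $A_n\ge n^2/2$ and return $x_n$. ∎

### B.3 Proof of Lemma 4.4

Put $z_0=x$, $\varrho_j=2^{-j}r$ and

$$
\beta_j=\tfrac1{72}\,8^{j-J}\exp(-36\tau4^{-j}).
$$

In phase $j=1,\dots,J$, apply Lemma 4.3 to $h=f+\|\cdot-x\|^2/(2\lambda)$ on $B(z_{j-1},\varrho_{j-1})$. Since $\varrho_{j-1}/\lambda=2^{-j}\varepsilon$, an expected error of $\varrho_{j-1}^2/(288\lambda)$ costs at most

$$
C\big[1+(2^jS)^q+(2^jLr^s/\varepsilon)^\nu\big]
$$

queries. Make $\lceil8\log(1/\beta_j)\rceil$ independent runs. Let $z_j$ be an output that lies within $\varrho_{j-1}/3$ of more than half of the outputs. If there is none, take any output. Return $\hat y=z_J$. This gives the stated query count.

Suppose $\|z_{j-1}-y\|\le\varrho_{j-1}$. By strong convexity and Markov's inequality, each run lands within $\varrho_{j-1}/6$ of $y$ with probability at least $3/4$. By Hoeffding's inequality, a strict majority do so except with probability $\beta_j$. In that case a qualifying output exists. Two strict majorities intersect, so $\|z_j-y\|\le\varrho_j$.

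Say that phase $j$ fails if $\|z_j-y\|>\varrho_j$. If no phase fails, then $\|\hat y-y\|\le2^{-J}r$. The first failure occurs at $j$ with probability at most $\beta_j$. In that event the total movement from $z_{j-1}$ is at most $2\varrho_{j-1}$, so $\|\hat y-y\|\le6\cdot2^{-j}r$. Using $e^a-1\le ae^a$, we obtain

$$
\begin{aligned}
\mathbb Ee^{\tau\|\hat y-y\|^2/r^2}&\le e^{\tau4^{-J}}+\sum_j\beta_j\big(e^{36\tau4^{-j}}-1\big)\\
&\le e^{\tau4^{-J}}+\tau4^{-J}\le e^{2\tau4^{-J}}.\qquad∎
\end{aligned}
$$

## Appendix C Proofs Needed for Theorem 5.1

### C.1 Proof of Lemma 5.2

**Gradient formula.** For $j>k$, the quantity $a_j$ depends on $y_k$ only through $t_k$. The chain rule gives the stated formula with

$$
\theta_k=1+\psi'(a_k)\sum_{j>k}\Lambda^{k-j}\frac{da_j}{dt_k}.
$$

Here $t_k$ is treated as a free variable and propagated through (2). That recursion involves $U$ and $y$ only through the vectors $U_j^\top\pi(y_j)$.

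**Derivatives along a line.** Assume from now on that $U$ is well conditioned. Let dots denote derivatives as $y$ moves with constant velocity $(v_1,\dots,v_K)$. Put $\bar v_k=\|v_k\|$ if $\|y_k\|<b$, and $\bar v_k=0$ otherwise. Define

$$
P_k=\sum_{j<k}4^{k-j}|\dot t_j|,\qquad Q_k=\sum_{j<k}4^{k-j}|\ddot t_j|,\qquad E_k=P_k^2+Q_k .
$$

The factors of $\Gamma_k$ are unit vectors, so the product rule gives

$$
\|\dot\Gamma_k\|\le AP_k,\qquad \|\ddot\Gamma_k\|\le A^2P_k^2+AQ_k .
$$

Using $\|U_k\|\le2$ and $b=16A$, we get

$$
|\dot a_k|\le2A\bar v_k+2bAP_k,\tag{5}
$$

$$
|\ddot a_k|\le\tfrac18\bar v_k^2+4A^2\bar v_kP_k+2b(A^2P_k^2+AQ_k).
$$

Moreover,

$$
P_{k+1}\le4(P_k+A|\dot a_k|),\qquad Q_{k+1}\le4(Q_k+A\dot a_k^2+A|\ddot a_k|).
$$

Since $4A^2\bar v_kP_k\le\bar v_k^2/8+32A^4P_k^2$, there is an absolute constant $D\ge A$ with

$$
|\ddot a_k|\le\tfrac14\bar v_k^2+DE_k,\qquad E_{k+1}\le D(E_k+\bar v_k^2).
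$$

As $E_1=0$, it follows that $E_k\le\sum_{j<k}D^{k-j}\bar v_j^2$.

If instead $t_k$ is varied at unit speed with $y$ fixed, then $P_{k+1}=4$. The computation behind (5) gives $|\dot a_j|\le2bAP_j$ and $P_{j+1}\le4(1+2bA^2)P_j$ for $j>k$. After enlarging $D$, we therefore have $|da_j/dt_k|\le D^{j-k}$.

Take $\Lambda=8D^2$, so that $D\sum_{i\ge1}(D/\Lambda)^i\le1/4$. Then $|\theta_k-1|\le1/2$ and

$$
\sum_k\Lambda^{-k}|\ddot a_k|\le\frac12\sum_k\Lambda^{-k}\bar v_k^2.\tag{6}
$$

**Convexity and smoothness.** Along each line, $f$ is $C^1$ and piecewise $C^2$. Outside finitely many points, the second derivative of $H(y_k)$ lies between $\bar v_k^2$ and $\|v_k\|^2$. By (6),

$$
0\le\ddot f\le\frac32\delta R\sum_k\Lambda^{-k}\|v_k\|^2\le\frac{3\delta\Lambda^K}{2R}\|\dot x\|^2 .
$$

So $f$ is convex, and its gradient is Lipschitz with constant $3\delta\Lambda^K/(2R)$.

Next, $\|h_k\|\le\frac32\cdot A\cdot2=3A$ and $\|\nabla H(y_k)\|=\min\{\|y_k\|,b\}$. Hence $\|\nabla f\|\le19A\delta\sqrt K=1216A\varepsilon$. For a sufficiently large absolute $C_0$,

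$$
\|\nabla f(x)-\nabla f(x')\|\le C_0\varepsilon\min\Big\{1,\frac{\Lambda^K\|x-x'\|}R\Big\}.
$$

Since $\min\{1,a\}\le a^s$ for $a\ge0$, this proves (2) of the lemma.

Each $a_k$ is bounded, so $f$ is coercive. At a minimizer, $\|y_k\|\le3A$ for all $k$. Thus $\|x^\star\|\le3AR\sum_k\Lambda^{-k}\le R$, which completes (1) of the lemma.

**Small gradients force progress.** Suppose $\|\nabla_{x_k}f\|\le\delta/32$. Then $\min\{\|y_k\|,b\}\le3A+1/32<b/2$, so $\pi$ is the identity near $y_k$. With $u=U_k\Gamma_k$, we have $\|y_k-\theta_ku\|\le1/32$ and $1/2\le\|u\|\le2$. Therefore

$$
a_k=\langle y_k,u\rangle\ge\tfrac18-\tfrac1{16}=\tfrac1{16},
$$

and $t_k=1$. If $\|\nabla f\|\le\varepsilon=\delta\sqrt K/64$, at most $K/4$ blocks can have gradient norm above $\delta/32$. This proves (3) of the lemma. ∎

### C.2 Proof of Lemma 5.3

Let $w'_j$ be the weights of $t'$. For $0\le j<k$,

$$
\sum_{l\le j}|t'_l-t_l|\le\tfrac83\,4^{j-k}\le\tfrac23 .
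$$

Since $4^a\le1+3a$ on $[0,1]$, we get $w'_j\le(1+8\cdot4^{j-k})w_j$. Also $w_j\le2^{k-j}w_k$. Hence

$$
\sum_{j=1}^{k-1}(w'_j-w_j)\le8w_k .
$$

Furthermore, $w'_k\le2w'_{k-1}\le6w_{k-1}\le12w_k$. After index $k$ the weights $w'_j$ halve at each step, so $\sum_{j\ge k}w'_j\le24w_k$. Altogether,

$$
Z(t')\le Z(t)-W_k+32w_k .
$$

This settles the noncritical case. At a critical index $j$, we have $W_{j+1}=W_j-w_j\le(31/32)W_j$. Since $W_j$ is decreasing, $w_{k_i}\le W_{k_i}\le(31/32)^iZ(t)$. This gives the critical case. ∎

### C.3 Proof of Lemma 5.4

Generate each $B_k$ by comparing $p_k$ with an independent uniform variable. Fix a column $u$ of some $U_k$. Condition on all other columns, all these uniform variables, and the algorithm's random seed.

At a given query point, the value $f(x)$ and all the quantities $t_j,\Gamma_j,\theta_j,p_j,B_j$ depend on $u$ only through $\langle u,\pi(y_k)\rangle$. The only other occurrence of $u$ in (3) is its term in $U_k\Gamma_k$. That term contributes nothing unless the query exposes $u$.

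Consider a simulated run in which this term is always deleted from the returned vector. Its query points agree with those of the real run up to and including the first query that exposes $u$. Let $z_n$ be the value of $\pi(y_k)$ at the $n$-th simulated query. Then $z_n$ is a function of $\langle u,z_1\rangle,\dots,\langle u,z_{n-1}\rangle$.

For $m>N$, apply Gram–Schmidt to $z_1,\dots,z_{N+1}$, adding a new orthogonal direction whenever $z_n$ is already in the span. This gives orthonormal vectors $e_n$ with $z_n\in\operatorname{span}(e_1,\dots,e_n)$. Each $e_n$ is determined by the earlier coordinates $\langle u,e_i\rangle$. Given those coordinates, the component of $u$ orthogonal to $e_1,\dots,e_{n-1}$ is still an isotropic centered Gaussian. Hence $\mathbb E\langle u,e_n\rangle^2=1/m$. Since $\|z_n\|\le b$,

$$
\mathbb E\max_{n\le N+1}\langle u,z_n\rangle^2\le b^2(N+1)/m .
$$

Let $X_u$ be the largest value of $\langle u,\pi(y_k)\rangle^2$ over the real queries up to and including the first exposure of $u$, or over all queries if there is none. We have shown that $\mathbb EX_u\le b^2(N+1)/m$. The number of columns does not depend on $m$. By Markov's inequality, $\sum_uX_u\le32^{-2}$ with probability $1-o(1)$.

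On this event, consider a query at which no active column of $U_k$ was exposed earlier. Cauchy–Schwarz and $\|\Gamma_k\|=1$ give $|a_k|\le1/32$. Thus $t_k=0$. ∎

### C.4 Proof of Theorem 5.1, Part 2

Let $u_1,\dots,u_n$ be uniformly random orthonormal vectors, and put $\mu=n^{-3/2}/32$. Define the convex, 2-Lipschitz functions

$$
h^j(x)=\max\Big\{2\|x\|-3,\ \max_{i\le j}\big(\langle u_i,x\rangle-8i\mu\big)\Big\}.
$$

Let $F^j(x)=\min_z\{h^j(z)+\|z-x\|^2/(2\mu)\}$ be their Moreau envelopes. The minimizing $z$ lies within $2\mu$ of $x$, and $\nabla F^j(x)\in\partial h^j(z)$. This gradient is bounded by $2$ and is $1/\mu$-Lipschitz.

At $\bar x=-n^{-1/2}\sum_iu_i$, we have $h^n(\bar x)\le-n^{-1/2}$. So the minimizers of $h^n$, which are also those of $F^n$, have norm at most $3/2$.

Call the $j$-th query $x$ *typical* if $\|x\|\ge4$, or if $|\langle u_i,x\rangle|\le\mu$ for all $i\ge j$. In either case $h^n=h^j$ on $B(x,3\mu)$. Hence $F^n$ and $F^j$ have the same value and gradient at $x$.

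Take an algorithm with $n-1$ queries, and count its output as query $n$. Simulate it by answering query $j$ from $F^j$. That query depends only on $u_1,\dots,u_{j-1}$ and the algorithm's seed. Given these, each remaining $u_i$ is uniform on the unit sphere of their orthogonal complement. In sufficiently high dimension, all queries are therefore typical with probability at least $1/2$. The simulation then agrees with the run on $F^n$.

Consider a typical output $x$. If $\|x\|\ge4$, then $\|\nabla F^n(x)\|=2$. Otherwise, its proximal point $z$ satisfies

$$
h^n(z)\ge-3\mu-8n\mu\ge-\tfrac12n^{-1/2},\qquad \|z-\bar x\|\le6 .
$$

By convexity, $\|\nabla F^n(x)\|\ge1/(12\sqrt n)$.

Finally, rescale to

$$
f(x)=13\varepsilon\sqrt n\,\frac R2\,F^n(2x/R).
$$

This function satisfies Assumption 3, and typical outputs have gradient norm greater than $\varepsilon$. Its gradient is bounded by $26\varepsilon\sqrt n$ and is $832\varepsilon n^2/R$-Lipschitz. Hence it is $s$-Hölder with constant $C\varepsilon n^{(1+3s)/2}/R^s$, which is at most $L$ for $n\le c\kappa^\nu$. Averaging over the $u_i$ completes the proof. ∎
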